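\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathcal{R}}
\newcommand{\set}[1]{\left\{#1\right\}}

\title{The Adaptive Priority System:\\ A Classification of State-Dependent Contract-Specific Sequencing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which state-dependent sequencing rights a blockchain can grant to all of its contracts at once. In our model, a policy is any condition on a contract's own sequence of interactions, policies can be copied by other contracts, and the behavior of a transaction may depend arbitrarily on the transactions before it. A transaction either carries one of finitely many headers and may call any contract, or is queued with one contract and reaches no constrained contract deployed after that one. We prove that every family of policies under which a valid block always exists is implemented by the same mechanism. The protocol fixes a static ranking of the headers, each contract keeps an integer priority for its next queued transaction, and the builder repeatedly executes a transaction of highest priority. The maximal families correspond one-to-one to the rankings. For every family that this mechanism does not implement, block building is NP-hard. For a fixed finite family of finite-state policies this gives a dichotomy between polynomial time and NP-hardness, and the criterion separating the two cases is undecidable.
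\end{abstract}

\section{Introduction}
\subsection{Sequencing with State}

Many blockchain applications work properly only if their transactions execute in a suitable order. An order book, for instance, wants cancellations processed before fills. Since one transaction can call several applications, their demands can conflict, and a protocol must decide which demands it will accept.

Durvasula \cite{Dur26} gave an axiomatic answer, the Monotone Priority System. Each function call has a fixed integer priority, no larger than that of any call it references, and blocks are sorted by priority. Canidio \cite{Can26} lets each application fix a ranking of the transactions that touch it, and identifies the comparisons that a protocol can protect when rankings conflict. In both frameworks, whether one transaction should precede another is settled before either is executed.

Important constraints are not of this kind. The Greedy Sequencing Rule of Ferreira and Parkes \cite{FP23} protects the users of a single liquidity pool by choosing between a buy and a sell according to the pool's current price. A lending market may want a pending liquidation to run at the moment a position becomes unsafe. Offering such rights to every contract creates a circularity: the order determines the state, the state determines both the constraints and the calls that transactions make, and these in turn restrict the order. Durvasula identifies statelessness as a hidden axiom of his work, doubts that it can be dropped without making block building intractable, and leaves open whether a system with different tradeoffs exists \cite[Section~6]{Dur26}.

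We show that the axiom can be dropped, and we classify what becomes possible. The policies we consider need not be pairwise, need not be checkable step by step, and may refer to the future of the block. Nevertheless, any family of them that can be granted together is implemented by a priority queue. We call this mechanism the Adaptive Priority System.

\subsection{Adaptive Priorities: One Static Ranking and Local Schedulers}\label{sec:intro-aps}

There are two kinds of transactions. A \emph{free} transaction may call any contracts, chosen at run time. It carries a \emph{header}, the static data (such as a fee or a declared priority) that is known before it runs. A \emph{managed} transaction is placed in the queue of one contract, and plays the role of a root call in \cite{Dur26}. As in that paper, it may call contracts deployed before its manager. It may also call any contract that imposes no sequencing constraints.

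The protocol ranks the $m$ possible headers by a bijection $\lambda$ onto $\set{1,\dots,m}$. Each contract supplies a \emph{scheduler}, which looks at what has happened to that contract so far and nominates a transaction from its queue. The scheduler gives its nominee a priority between $0$ and the contract's current \emph{ceiling}.

\begin{figure}[ht]
\begin{mdframed}[innerleftmargin=25pt,innerrightmargin=25pt]
\begin{center}\textbf{The Adaptive Priority System: Building a Block}\end{center}
Every ceiling starts at $m$. The candidates are the nominees and the unexecuted free transactions. A free transaction with header $\eta$ has priority $\lambda(\eta)$. Repeat until no transaction remains:
\begin{enumerate}
\item Let $p$ be the highest priority of a candidate, and call $k=\max(p,1)$ the \emph{level} of the round.
\item If $p\ge1$, select the nominee of the earliest-deployed contract whose nominee has priority $p$. If there is none, select any free transaction of priority $p$.

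If $p=0$, select the nominee of the latest-deployed contract with a nonempty queue.
\item Execute the selected transaction. If it is managed, it runs under the header $\lambda^{-1}(k)$ and its manager's ceiling becomes $p$. The ceiling of every other contract that the transaction touches becomes $k$.
\item Each touched contract with a nonempty queue nominates afresh.
\end{enumerate}
\end{mdframed}
\end{figure}

\subsubsection{Expressivity}

A contract whose nominee has priority $i$ is reached by outside transactions only at levels above $i$ and no higher than its ceiling. Nominating at the ceiling therefore means ``this is the next thing that happens to me.'' Nominating at $0$ means ``this runs after every outside call to me.'' Different contracts can use the following rights in the same block.
\begin{enumerate}
\item \textbf{Fixed precedence.} By always nominating at the ceiling, a contract runs its queue in any order it likes, ahead of all outside calls. This meets every constraint of the rights system of \cite[Section~3]{Dur26}.
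\item \textbf{Price-dependent order.} A pool can apply the Greedy Sequencing Rule to its queued swaps, by nominating at the ceiling a swap that the rule permits next.
\item \textbf{Triggers.} A lending market can hold a liquidation at priority $0$ and raise it to the ceiling when a call makes the position unsafe. No other call to the market can then intervene.
\item \textbf{Fee order and final settlement.} If $\lambda$ ranks headers by fee, an auction receives the bids of free transactions in fee order, and can place its settlement after all of them.
\end{enumerate}

\subsubsection{Simplicity}

The builder executes each transaction once and never backtracks. Suppose that $n$ transactions touch contracts $c$ times in total. With a heap, the remaining work is at most $n+c$ scheduler calls and $O((n+c)\log n)$ further operations. Any schedulers can be run together, so a developer can reason about a scheduler without knowing the others.

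\subsection{Alternate Designs}

A builder could do much more than this. It could inspect every pending transaction, simulate many orders, and change the order of the headers in response to the state. We prove that none of this allows the protocol to grant any further rights, subject to three requirements.

\paragraph{Locality.} A contract's policy concerns only the interactions in which that contract takes part. This plays the role of Reducibility and Independence of Irrelevant Calls in \cite{Dur26}.

\paragraph{Replication.} A policy that is available to one contract is available to any number of contracts, as it is on a chain where deployment is permissionless.

\paragraph{Existence.} Every batch of transactions has an order that satisfies all policies, provided that no contract's queue is unacceptable to that contract under all circumstances.

\medskip
Our main result (Theorem~\ref{thm:main}) is that, in the model described above, a family of policies meets these requirements if and only if the Adaptive Priority System enforces all of them under a single ranking $\lambda$. There are exactly $m!$ maximal families. With one header, which is the stateful counterpart of the setting of \cite{Dur26}, there is a unique one.

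The hidden axiom thus splits in two. For the placement of managed transactions, statelessness is unnecessary. For the relative order of free transactions it is a theorem: one fixed ranking must be acceptable to every contract in every state.

We also justify Existence on computational grounds. If a family violates it, block building is NP-hard, even when the builder may omit a small constant fraction of the transactions (Theorem~\ref{thm:hard}). Within our model, and unless $\mathrm P=\mathrm{NP}$, every tractable family of rights is therefore implemented by the Adaptive Priority System.

\paragraph{Earlier ideas.} Existence, the deployment order and the use of priorities come from \cite{Dur26}. The special status of transactions that touch only one constrained application is central to \cite{Can26}. Per-contract queues are a known design pattern; see \cite[Section~6.6]{RM24}. The closest analogue of our question is in concurrency control, where Weihl \cite{Wei89} exhibited three maximal local conditions on objects that guarantee global atomicity. Amarilli and Paperman \cite{AP18} study the complexity of ordering items with fixed labels under a regular constraint. Our proofs use the standard fixed-point solution of games from reactive synthesis (see \cite{BL69}) and a discrete version of the moving knife of Dubins and Spanier \cite{DS61}.

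\medskip
Section~\ref{sec:model} gives the model. Section~\ref{sec:main} proves the classification. Section~\ref{sec:ind} shows what changes without Replication, without state-dependent execution, and without the deployment order. Section~\ref{sec:tract} proves the complexity results, and Section~\ref{sec:dis} discusses limitations.

\section{Model}\label{sec:model}

\subsection{Applications, Transactions, and Environments}

Fix a finite set $H$ of \emph{headers}, with $m=|H|\ge1$. Any number of transactions may share a header.

\begin{definition}[Application]
An application consists of
\begin{enumerate}[nosep]
\item a set $U$ of \emph{types} of managed transactions;
\item a nonempty set $E_u$ of \emph{own events} for each $u\in U$, and a set $E_\eta$ of \emph{foreign events} for each $\eta\in H$, all pairwise disjoint;
\item a \emph{policy} $P$, which is an arbitrary set of finite sequences of events.
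\end{enumerate}
\end{definition}

Types and events are bit strings. An event records the inputs that the contract receives during one transaction: incoming calls, the values returned by its outgoing calls, and whether the transaction reverts. A finite sequence of events is a \emph{log}, and a log in $P$ is \emph{accepted}. We regard the code and starting state as part of the application. The log then determines the contract's state at all times, so $P$ can express any condition on how that state evolves.

A \emph{queue} is a finite multiset $N$ of types, and $N-u$ is $N$ with one copy of $u$ removed. A queue is \emph{feasible} if it is the multiset of types of the own events of some accepted log. An infeasible queue cannot appear in any valid block, for reasons unrelated to other contracts, so we exclude it. For a policy that constrains only order, every queue is feasible.

An \emph{instance} consists of a finite list of contracts in deployment order, each running an application; a feasible queue of managed transactions for each contract; finitely many free transactions, each with a header; and an environment, defined next. Contracts that impose no constraints, such as routers and tokens, are not listed. They are part of the environment.

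A \emph{partial block} is a sequence of distinct transactions together with a header for each managed transaction in it. A \emph{block} is a partial block containing all of the transactions. The \emph{environment} is a function that takes a nonempty partial block and specifies the events that its last transaction $t$ delivers, at most one to each contract. It obeys two rules.
\begin{enumerate}
\item If $t$ has type $u$ and is managed by $x$, then $x$ receives an event from its set $E_u$, and contracts deployed after $x$ receive nothing.
\item Every other delivered event lies in the recipient's set $E_\eta$, where $\eta$ is the header of $t$.
\end{enumerate}
Applying the environment to each prefix of a partial block produces a log for each contract. The partial block is \emph{valid} if all of these logs are accepted.

\begin{assumption}[Richness]\label{ass:rich}
Every function obeying the two rules is a possible environment.
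\end{assumption}

This models Turing-complete execution in which unconstrained contracts can tell which transactions have already run, for example because each one passes through a router or token that records it. Section~\ref{sec:declared} treats the opposite extreme.

An instance is \emph{simple} if every execution of a transaction delivers at most one event in total, and the environment ignores the headers given to managed transactions.

The header of a managed transaction is the priority under which it presents itself to earlier contracts. As in \cite{Dur26}, the sender does not choose it. A protocol whose headers cannot be assigned in this way (signed fees, say) can forbid managed transactions from touching other constrained contracts. The classification is then unchanged, because its necessity direction uses only simple instances.

\subsection{Rights Systems and Axioms}

A \emph{rights system} is a set $\R$ of applications. An instance is \emph{over} $\R$ if each of its contracts runs an application in $\R$, with repetitions allowed. Locality and Replication are built into these definitions, which leaves one axiom.

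\begin{axiom}[Existence]
Every instance over $\R$ has a valid block.
\end{axiom}

The block may depend on the whole instance, including the environment. The axiom places no limit on the builder's information or computing power.

\section{The Maximal Rights Systems}\label{sec:main}

A \emph{ranking} is a bijection $\lambda:H\to\set{1,\dots,m}$. We write $E^\lambda_k$ for $E_{\lambda^{-1}(k)}$ and call its members foreign events of \emph{level} $k$. A sequence of foreign events is \emph{$\lambda$-sorted} if its levels never increase.

A \emph{position} of an application is a triple $(h,N,j)$ consisting of a log, a queue, and a ceiling $j\in\set{0,\dots,m}$. It is \emph{initial} if $h$ is empty, $N$ is feasible, and $j=m$. A \emph{scheduler} $\sigma$ maps each position with $N\ne\emptyset$ to a pair $(u,i)$ with $u\in N$ and $0\le i\le j$. When $N=\emptyset$ we put $i=0$. The \emph{moves} of $\sigma$ from $(h,N,j)$ are:
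\begin{enumerate}
\item if $N\ne\emptyset$, an \emph{own move} to $(he,N-u,i)$, for any $e\in E_u$;
\item a \emph{foreign move} to $(hf,N,k)$, for any $i<k\le j$ and $f\in E^\lambda_k$.
\end{enumerate}

\begin{definition}
A scheduler \emph{enforces} an application under $\lambda$ if $h\in P$ for every position $(h,\emptyset,j)$ reachable by its moves from an initial position. The rights system $\R_\lambda$ consists of the applications that some scheduler enforces under $\lambda$.
\end{definition}

\begin{theorem}[Classification]\label{thm:main}
For every rights system $\R$ in the model of Section~\ref{sec:model}, the following are equivalent.
\begin{enumerate}[label=(\roman*),nosep]
\item $\R$ satisfies Existence.
\item Every simple instance over $\R$ has a valid block.
\item $\R\subseteq\R_\lambda$ for some ranking $\lambda$.
\end{enumerate}
The $m!$ systems $\R_\lambda$ are distinct, and they are exactly the maximal rights systems satisfying Existence.
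\end{theorem}

Clearly (i) implies (ii). We prove that (iii) implies (i) in Section~\ref{sec:sat}, and the rest in Section~\ref{sec:uni}.

\subsection{Satisfaction}\label{sec:sat}

\begin{theorem}\label{thm:sat}
If each contract of an instance uses a scheduler that enforces its application under $\lambda$, then the Adaptive Priority System outputs a valid block.
\end{theorem}

\begin{proof}
Each round executes one transaction, so the procedure outputs a block.

We first show that the levels of the rounds never increase. Consider a round with highest priority $p$ and level $k=\max(p,1)$. Afterwards, the free transactions and the nominees of untouched contracts still have priority at most $p$. Touched contracts have ceiling at most $k$, so their new nominees have priority at most $k$. Since $k\ge1$, the next level is at most $k$.

Next we show that every change in a contract's position is a move of its scheduler. For the manager of the executed transaction, the change is an own move by construction. Suppose that a contract $y$ in position $(h,N,j)$ receives a foreign event from a transaction $t$ in a round of level $k$. The event lies in $E^\lambda_k$, and $t$ is either free or managed by a contract deployed after $y$. Let $i$ be the priority of $y$'s nominee, or $0$ if $N=\emptyset$. We must check that $i<k\le j$.

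If $i=0$ then $i<k$. If $i\ge1$ then $k=p\ge i$. Equality is impossible, since step 2 would have preferred $y$'s nominee to $t$.

If $j\ge1$, then $j$ is either $m$ or the level of an earlier round, so $k\le j$. If $j=0$, then $y$'s nominee was selected in an earlier round with highest priority $0$. At that time no free transaction remained, and all contracts deployed after $y$ had empty queues. This contradicts the existence of $t$.

Each contract therefore ends in a reachable position with an empty queue, and so its log is accepted.
\end{proof}

\subsection{Uniqueness}\label{sec:uni}

The proof has two steps. First, an application outside $\R_\lambda$ can be defeated by an attack of bounded length, provided that headers arrive in the order $\lambda$. The builder need not follow that order, or any ranking at all. In the second step we run one attack for each ranking simultaneously, and show that every block lets one of them finish.

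Fix an application and a ranking $\lambda$. Let $L_0=\emptyset$. Let $L_{s+1}$ be the set of positions $(h,N,j)$ for which there is a \emph{target} $k\in\set{0,\dots,j}$ such that
\begin{enumerate}[label=(\alph*)]
\item for each $u\in N$ there is an $e_u\in E_u$ with $(he_u,N-u,k)\in L_s$;
\item if $k\ge1$, there is an $f\in E^\lambda_k$ with $(hf,N,k)\in L_s$;
\item if $k=0$ and $N=\emptyset$, then $h\notin P$.
\end{enumerate}
By induction, $L_s\subseteq L_{s+1}$. Raising the ceiling of a position preserves membership in $L_s$. A position is \emph{lost} if it lies in some $L_s$, and its \emph{depth} is the least such $s$.

\begin{lemma}\label{lem:game}
An application belongs to $\R_\lambda$ if and only if none of its initial positions is lost.
\end{lemma}

\begin{proof}
Suppose that no initial position is lost. We construct a scheduler whose moves never lead from a position that is not lost to one that is. Let $(h,N,j)$ not be lost. Call $k\in\set{1,\dots,j}$ \emph{dangerous} if $(hf,N,k)$ is lost for some $f\in E^\lambda_k$. Let $i$ be the largest dangerous level, or $0$ if there is none.

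If $N=\emptyset$, condition (a) is vacuous. A dangerous level would be a target, so $i=0$. Also $h\in P$, since otherwise $0$ would be a target.

If $N\ne\emptyset$, then (b) and (c) hold for $k=i$ and all large $s$. Since $N$ is finite and the position is not lost, there must be a $u\in N$ such that $(he,N-u,i)$ is not lost for any $e\in E_u$. The scheduler outputs $(u,i)$.

Own moves avoid lost positions by the choice of $u$. Foreign moves avoid them because no level in $\set{i+1,\dots,j}$ is dangerous. Hence no reachable position is lost, and each reachable position with an empty queue has an accepted log. The scheduler may be defined arbitrarily on lost positions.

Conversely, suppose that $\sigma$ enforces the application and that some reachable position is lost. Take one, $(h,N,j)$, of least depth $s+1$, with target $k$, and let $i$ be the priority chosen there. If $k>i$, then (b) gives a foreign move into $L_s$. If $k\le i$ and $\sigma$ nominates $u$, then (a) gives an own move to $(he_u,N-u,i)$, which lies in $L_s$ because $i\ge k$. Both contradict minimality. In the remaining case $N=\emptyset$ and $k=i=0$, and (c) contradicts enforcement.
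\end{proof}

\begin{lemma}[Moving knife]\label{lem:knife}
Let $T\ge1$, and consider a finite sequence in which every header occurs at least $mT$ times. There are a ranking $\lambda$ and disjoint intervals $I_m,I_{m-1},\dots,I_1$, in this order from left to right, such that $\lambda^{-1}(k)$ occurs $T$ times in $I_k$.
\end{lemma}

\begin{proof}
For $k=m,\dots,1$, scan from the end of the previous interval until some unranked header has occurred $T$ times. Give that header rank $k$ and end $I_k$ there. A header that is still unranked occurs fewer than $T$ times in each completed interval. So when the scan for $I_k$ starts, it has at least $mT-(m-k)T\ge T$ occurrences left, and the scan succeeds.
\end{proof}

\begin{lemma}\label{lem:gadget}
Suppose that $\R\not\subseteq\R_\lambda$ for every ranking $\lambda$. Then there are finitely many contracts over $\R$, with feasible queues, such that for all large $M$ the following holds. With $M$ free transactions of each header, some environment gives a simple instance that has no valid block.
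\end{lemma}

\begin{proof}
By Lemma~\ref{lem:game}, for each ranking $\lambda$ some application in $\R$ has an initial position that is lost under $\lambda$. Deploy a contract $x_\lambda$ with this application and the queue of this position. Let $K$ be the largest of the $m!$ depths, let $T=m!\,K$, and let $M\ge mT$.

For every lost position, fix a target and events $e_u,f$ that witness its depth. The environment maintains for each $x_\lambda$ a position $(h,N,j)$ that is lost under $\lambda$, in which $h$ is the contract's log and $N$ is its remaining queue. If the current target is $k\ge1$, we say that $x_\lambda$ \emph{requests} the header $\lambda^{-1}(k)$. The environment acts as follows.
\begin{enumerate}
\item A transaction of type $u$ managed by $x_\lambda$ delivers $e_u$ to $x_\lambda$, whose position becomes $(he_u,N-u,k)$.
\item A free transaction with header $\eta$ finds the first contract that requests $\eta$ and delivers that contract's event $f$ to it. Its position becomes $(hf,N,k)$. If no contract requests $\eta$, nothing is delivered.
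\end{enumerate}
This instance is simple. Each delivery lowers the depth of the recipient's position, and depths are positive. Hence fewer than $T$ events are delivered in any block. Also, a contract's target never increases, since its old target becomes its new ceiling.

Now take any block. Apply Lemma~\ref{lem:knife} to the headers of its free transactions, obtaining $\lambda$ and $I_m,\dots,I_1$. We claim that the target of $x_\lambda$ is less than $k$ at the end of $I_k$. By downward induction on $k$, it is at most $k$ at the start of $I_k$. If it equals $k$ at the end, then $x_\lambda$ requests $\lambda^{-1}(k)$ throughout $I_k$. Each of the $T$ free transactions in $I_k$ with that header then delivers an event to some contract, which is too many. This proves the claim.

After $I_1$, the target of $x_\lambda$ is $0$, and it stays $0$. At the end of the block its queue is empty, so its log is rejected by (c).
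\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:sat} shows that (iii) implies (i), and Lemma~\ref{lem:gadget} shows that (ii) implies (iii). It remains to show that $\R_\lambda\not\subseteq\R_{\lambda'}$ when $\lambda\ne\lambda'$. Take the application with no types and one foreign event per header that accepts exactly the $\lambda$-sorted logs. Its reachable logs under any ranking are the logs sorted by that ranking. It therefore lies in $\R_\lambda$ but not in $\R_{\lambda'}$.
\end{proof}

\begin{corollary}\label{cor:sorted}
If $\R$ satisfies Existence, there is a ranking $\lambda$ such that every application in $\R$ whose empty queue is feasible accepts every $\lambda$-sorted sequence of foreign events.
\end{corollary}

\begin{proof}
Take $\lambda$ from Theorem~\ref{thm:main}. Every such sequence is reachable by foreign moves from the initial position with the empty queue.
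\end{proof}

For example, suppose that a pool applies the Greedy Sequencing Rule to swaps made by free transactions. It accepts the empty log, and it rejects both (buy, buy, sell) and (sell, sell, buy). Whichever headers the buy and the sell carry, one of these two logs is $\lambda$-sorted. The rule can thus be offered for queued swaps, but not for swaps whose pool is chosen at run time, even if each swap touches only one pool.

\section{Independence}\label{sec:ind}

We examine three features of the model. Removing any one of them changes the set of rights that can be granted.

\subsection{Replication}

A single contract can dictate a state-dependent order of headers. Let $H=\set{\eta,\eta'}$, with one foreign event for each header, and let there be one type, with own events $e$ and $e'$. The policy accepts all logs without own events. Any other log must begin with an own event. If it begins with $e$, all $\eta$-events must precede all $\eta'$-events, and if it begins with $e'$, the reverse must hold.

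With one such contract, the builder runs its queue and then sorts the free transactions as required. With two, the environment can deliver $e$ to one and $e'$ to the other. Two free transactions that have different headers and touch both contracts then cannot be ordered.

\subsection{State-Dependent Execution}\label{sec:declared}

The static ranking does not depend on Assumption~\ref{ass:rich}. Call an instance \emph{declared} if each transaction delivers the same events wherever it is executed, and managed transactions deliver events only to their managers. Free transactions may touch any number of contracts. Call an application \emph{$\lambda$-insertable} if the following holds: for every multiset $G$ of own events whose types form a feasible queue, and every $\lambda$-sorted sequence $w$ of foreign events, some accepted log has own events $G$ and foreign subsequence $w$.

\begin{theorem}\label{thm:declared}
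Every declared instance over $\R$ has a valid block if and only if, for some ranking $\lambda$, all applications in $\R$ are $\lambda$-insertable.
\end{theorem}

\begin{proof}
Given such a $\lambda$, sort the free transactions by it and insert each contract's queue so that its log is accepted. These insertions do not affect other logs.

Otherwise, choose for each $\lambda$ an application $A_\lambda\in\R$ and a pair $(G_\lambda,w_\lambda)$ for which insertion fails. Let $T\ge1$ bound the lengths of the $w_\lambda$, and create $mT$ free transactions of each header. For each $\lambda$, and each assignment of the entries of $w_\lambda$ to distinct free transactions with the matching headers, deploy a copy of $A_\lambda$. Its queue delivers $G_\lambda$ to it, the assigned transactions deliver their entries to it, and it receives nothing else.

Given a block, take $\lambda$ from Lemma~\ref{lem:knife}. Since $w_\lambda$ is $\lambda$-sorted and has length at most $T$, some assignment of $w_\lambda$ appears in the block in the correct order. The corresponding copy rejects its log.
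\end{proof}

What state-dependent execution takes away is look-ahead. Let $m=1$, with foreign events ``small swap'' and ``large swap.'' Consider the policy that, when the log has exactly one own event and some large swap, the own event immediately precedes the first large swap. This policy is insertable, but no scheduler enforces it. Nominating the transaction at priority $0$ lets a large swap arrive first. Nominating it at priority $1$ lets a small swap and then a large swap follow it.

\subsection{The Deployment Order}

Suppose now that a managed transaction may touch every contract, as it can when callbacks are unrestricted. With one header there is again a unique maximal system, but it is smaller. A contract can only ask that its queue run as one bundle, at a time it does not control.

Formally, call an application \emph{bundleable} if the following holds for every feasible queue $N$ and every sequence $w$ of foreign events. There is a way to order $N$, choosing each type after seeing the preceding own events, such that $wgw'\in P$ for every resulting sequence $g$ of own events and every sequence $w'$ of foreign events.

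\begin{theorem}\label{thm:callback}
Let $m=1$, and allow managed transactions to deliver foreign events to all other contracts. Then $\R$ satisfies Existence if and only if every application in $\R$ is bundleable.
\end{theorem}

\begin{proof}
If every application is bundleable, run the free transactions and then run the queues one after another, each in its prescribed adaptive order.

Suppose that an application fails the condition for $N$ and $w$. If $N=\emptyset$, it rejects some sequence of foreign events. Use one contract and one free transaction per entry, and let the $s$-th transaction executed deliver the $s$-th entry.

If $N\ne\emptyset$, backward induction over the $|N|$ steps gives a rule for choosing own events that defeats every order of $N$. That is, each resulting $g$ has a foreign continuation $w'_g$ with $wgw'_g\notin P$. There are finitely many orders, so some $K$ bounds the lengths of $w$ and of all the $w'_g$.

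Deploy $2K+1$ copies of the application, each with queue $N$. Each transaction delivers to its manager the own event given by the rule. To every other copy that has not started its queue, it delivers the next entry of $w$, if one remains. To every other copy that has finished its queue, with own events $g$, it delivers the next entry of $w'_g$, if one remains. In any block, some copy is neither among the first $K$ to start nor among the last $K$ to finish. Its log is $wgw'_g$, which is rejected.
\end{proof}

In particular, with one header and unrestricted callbacks, a contract cannot even require that its queued cancellations precede outside fills.

\section{Tractability}\label{sec:tract}

In this section the rights system is fixed, the input is an instance, and the environment is given as a Boolean circuit.

\begin{theorem}\label{thm:hard}
Suppose that $\R\not\subseteq\R_\lambda$ for every ranking $\lambda$. Then there are a finite $\R'\subseteq\R$ and an $\varepsilon>0$ for which it is NP-hard to distinguish between the following two kinds of simple instances over $\R'$: those that have a valid block, and those in which every valid partial block omits at least an $\varepsilon$ fraction of the transactions.
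\end{theorem}

\begin{proof}
Take the contracts and queues of Lemma~\ref{lem:gadget}. Since the queues are feasible, we can fix for each contract an accepted log whose own events match its queue. Choose $M$ large enough for the lemma and at least the total length of these logs. Call the resulting contracts and transactions the \emph{gadget}, and let $b$ be its number of transactions. The gadget depends only on $\R$.

We use two environments for the gadget. The \emph{hostile} one is that of Lemma~\ref{lem:gadget}. The \emph{friendly} one assigns the events of the fixed logs to distinct transactions with the appropriate manager and type, or the appropriate header. Each transaction always delivers its assigned event, if it has one. Under the friendly environment the gadget has a valid block: execute the logs one after another, and then the unassigned transactions.

Given a CNF formula $\varphi$ with $v\ge1$ variables, take $2v$ disjoint copies of the gadget. Add $2v$ free \emph{key} transactions $t_1,t_1',\dots,t_v,t_v'$, which deliver nothing. An order of the keys encodes the assignment in which variable $s$ is true exactly when $t_s$ precedes $t_s'$. A gadget transaction uses the friendly environment if the transactions before it begin with all $2v$ keys, in an order that encodes a satisfying assignment. Otherwise it uses the hostile environment, applied to the transactions of its own copy. This is a simple instance, and its circuit can be constructed in polynomial time.

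If $\varphi$ is satisfiable, a suitable order of the keys followed by the friendly blocks is valid. If not, every copy is hostile in every partial block, so a valid partial block omits a transaction from each copy. It then omits at least $2v$ of the $2v(b+1)$ transactions. Take $\varepsilon=1/(b+1)$.
\end{proof}

\subsection{Finite-State Policies}

An application is \emph{finite-state} if it has finitely many types and events and its policy is a regular language. The environment remains arbitrary. The joint state space of the contracts is exponential in their number, but the builder never has to explore it.

\begin{theorem}[Dichotomy]\label{thm:dich}
Let $\R$ be a fixed finite set of finite-state applications. If $\R\subseteq\R_\lambda$ for some $\lambda$, then a valid block for any instance over $\R$ can be found in polynomial time, executing each transaction once. Otherwise, deciding whether an instance over $\R$ has a valid block is NP-complete.
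\end{theorem}

\begin{proof}
Validity can be checked in polynomial time, so the second statement follows from Theorem~\ref{thm:hard}.

For the first, fix $\lambda$ and a deterministic automaton for each policy. By induction on $s$, membership of $(h,N,j)$ in $L_s$ depends on $h$ only through the automaton's state. If the instance has $n$ transactions and the application has $d$ types, only $O((n+1)^d)$ triples of a state, a queue of size at most $n$, and a ceiling are relevant. Conditions (a)--(c) do not refer to any other triples. We can therefore iterate them until they stabilize, in polynomial time, and tabulate the scheduler constructed in Lemma~\ref{lem:game}. Now apply Theorem~\ref{thm:sat}.
\end{proof}

It is natural to ask whether a protocol could accept policies directly and test them at deployment. Our last result shows that no such test is exact. The proof encodes a cellular automaton in the sizes of two heaps, an idea used for heap games by Larsson and W\"astlund \cite{LW13}.

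\begin{theorem}\label{thm:undec}
Given a finite-state application $A$, it is undecidable whether $\set{A}$ satisfies Existence. This holds even with one header, three types, and no foreign events.
\end{theorem}

\begin{proof}
Given a finite set $\Gamma$, a map $F:\Gamma^2\to\Gamma$, and symbols $\alpha,\beta,\omega\in\Gamma$ with $F(\alpha,\beta)\ne\omega$, define for $i,j\ge1$
\[
V(0,j)=\alpha,\qquad V(i,0)=\beta,\qquad V(i,j)=F\bigl(V(i-1,j),\,V(i,j-1)\bigr).
\]
It is undecidable whether $V(i,j)=\omega$ for some $i,j\ge1$. Indeed, the antidiagonals of $V$ can simulate a Turing machine on a blank tape. Let $F(\alpha,\beta)$ be the initial cell with the head, and otherwise read $\alpha$ and $\beta$ as blanks. On two tape cells, $F$ forms their pair. On two overlapping pairs, it applies the machine's local update rule to the three cells. At the two ends, $\alpha$ and $\beta$ supply the missing blank. Let $\omega$ be the cell of a halted head, which we may assume to be unique.

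The application has types $\mathsf s,\mathsf a,\mathsf b$, with $E_u=\set{u}\times\Gamma^2$. Call a log or queue \emph{active} if it has exactly one $\mathsf s$, at least one $\mathsf a$, and at least one $\mathsf b$. Inactive logs are accepted. An active log that does not begin with $\mathsf s$ is rejected.

Consider an active log $(u_0,y_0,z_0),(u_1,y_1,z_1),\dots$ with $u_0=\mathsf s$. Let $i_k$ and $j_k$ count the events of types $\mathsf a$ and $\mathsf b$ after event $k$, and let $r\ge1$ be the first index at which one of the counts is $0$. Put $c_0=\omega$. For $1\le k\le r$, put $c_k=y_{k-1}$ if $u_k=\mathsf a$, and $c_k=z_{k-1}$ if $u_k=\mathsf b$. We read $c_k$ as the environment's claim about $V(i_k,j_k)$. The log is accepted exactly when it exposes a false claim, meaning that
\[
F(y_k,z_k)\ne c_k\ \text{ for some }k<r,\qquad\text{or}\qquad c_r\ne V(i_r,j_r).
\]
Here $V(i_r,j_r)$ is $\alpha$ if $u_r=\mathsf a$ and $\beta$ if $u_r=\mathsf b$. A finite automaton can guess and verify $r$, so the policy is regular, and its automaton is computable from $F$. Every queue is feasible, since $(y_0,z_0)=(\alpha,\beta)$ exposes a false claim.

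Suppose that $V(i,j)=\omega$ for some $i,j\ge1$. Take one contract whose queue has one $\mathsf s$, $i$ copies of $\mathsf a$, and $j$ copies of $\mathsf b$. Whenever the remaining counts $i',j'$ are both positive, let the environment report the true pair $(V(i'-1,j'),V(i',j'-1))$. No order exposes a false claim, so Existence fails.

Suppose instead that $\omega$ never occurs. For an active queue, the scheduler runs $\mathsf s$ first, and the claim $c_0$ is false. If $k<r$, the claim $c_k$ is false, and $F(y_k,z_k)=c_k$, then $y_k\ne V(i_k-1,j_k)$ or $z_k\ne V(i_k,j_k-1)$. The scheduler runs $\mathsf a$ in the first case and $\mathsf b$ otherwise, which makes $c_{k+1}$ false. A false claim is thus exposed by step $r$, and the rest of the queue can run in any order. This scheduler enforces the application, so Existence holds by Theorem~\ref{thm:sat}.
\end{proof}

\section{Discussion}\label{sec:dis}

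In our model, a protocol designer who wants to grant as many rights as possible has one decision to make, namely how to rank headers. Everything else can be left to the contracts. Theorems~\ref{thm:main} and~\ref{thm:undec} also indicate the right interface. Policies cannot be screened exactly. Schedulers need no screening for compatibility, and they capture every family of policies that could have been granted.

\paragraph{The cost of a scheduler.} Theorem~\ref{thm:main} concerns the existence of schedulers, and we proved that they are efficient only for finite-state policies. Some restriction is needed, since a single contract could demand that the order of its queue spell out the solution to a hard search problem. A protocol would meter scheduler code as it meters other code. We have not shown that an efficient builder for a general policy yields an efficient scheduler.

\paragraph{Bounded blocks.} The instance in Lemma~\ref{lem:gadget} uses $m!$ contracts, and its size also depends on the policies. The constant $\varepsilon$ in Theorem~\ref{thm:hard} is correspondingly small. A fixed limit on block size could leave room for further rights, and it would be useful to know how much.

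\paragraph{Callbacks and signed headers.} We classified unrestricted callbacks only for one header. We also did not treat managed transactions that carry a header fixed by the sender and call other constrained contracts. In that variant, one contract's freedom to reorder its queue competes with another contract's reliance on header order. Describing the maximal systems in these two settings remains open.

\end{document}
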